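# Real-Time Search as a Sliding Tile Puzzle

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time search methods can revisit states many times, often without learning anything during a visit. Koenig and Simmons showed that min-max LRTA* with an admissible heuristic function nevertheless executes at most $2\sum_s gd(s)$ actions, where $gd(s)$ is the goal distance of state $s$, and at most $\sum_s gd(s)$ actions if every action changes the state. This paper proves both bounds by a direct count that treats the agent as the blank of a sliding tile puzzle. The proof needs no potential function, and one argument covers all action executions, whether or not they change the state.

## 1 Introduction

Learning Real-Time A* (LRTA*) [Korf, 1990] moves an agent greedily with respect to estimates of the goal distances, and improves the estimates along the way. [Koenig and Simmons, 1995] extended it to domains in which an opponent picks the outcome of each action. Their main result, Theorem 3 of their paper, bounds the number of actions that the resulting algorithm, min-max LRTA*, can execute.

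If every action execution raised an estimate by at least one, such a bound would be immediate. However, many action executions raise no estimate at all. The established remedy is a potential function that combines the sum of all estimates with a correction for the position of the agent.

This paper counts the action executions directly. Each one leaves a mark on one piece of an imaginary puzzle. There are at most two pieces at each state $s$, a tile and the square beneath it, and neither can carry more than $gd(s)$ marks. The theorem is due to Koenig and Simmons, and the contribution here is the proof. It is given in full in Section 4.1 and uses no earlier result. Section 6 compares it with the known proofs.

## 2 Assumptions and Notation

The model is that of [Koenig and Simmons, 1995]. There is a finite set $S$ of states, a start state $s_{start}$, and a non-empty set $G \subseteq S$ of goal states. Each non-goal state $s$ has a finite, non-empty set $A(s)$ of actions. When the agent executes $a \in A(s)$, an opponent called **nature** picks the next state from a non-empty set $succ(s,a) \subseteq S$ in any way it likes. The action is an **identity action** if $s \in succ(s,a)$.

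The **distance** $d(s,g) \in [0,\infty]$ is the least number of action executions within which the agent can be sure to get from $s$ to $g$. Thus $d(g,g)=0$ and

$$d(s,g) = 1 + \min_{a \in A(s)} \; \max_{s' \in succ(s,a)} d(s',g) \qquad \text{for } s \neq g.$$

The **goal distance** of $s$ is $gd(s) := \min_{g \in G} d(s,g)$. A heuristic function $f$ is **admissible** if $0 \leq f(s) \leq gd(s)$ for all $s$. It need not be consistent or integer-valued.

## 3 The Algorithm: Min-Max LRTA*

The algorithm stores a **value** $V(s)$ for every state, initially $f(s)$. The agent begins in $s_{start}$ and repeats the following step as long as its current state $s$ is not a goal state.

1. Choose an action $a \in A(s)$ that minimizes $\max_{s' \in succ(s,a)} V(s')$, breaking ties arbitrarily.
2. Set $V(s) := \max\bigl(V(s),\; 1 + \max_{s' \in succ(s,a)} V(s')\bigr)$.
3. Execute $a$.

If every action has only one possible outcome, this is LRTA* with lookahead one.

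## 4 Performance Analysis

This section first proves the main theorem. It then illustrates the proof on a worst-case run and shows that the same count yields the finer bounds of Koenig and Simmons.

### 4.1 Complexity: Upper Bounds

The only preparation is the standard fact that the values never overestimate the goal distances.

**Lemma 1** *If $f$ is admissible, then $V \leq gd$ at all times.*

**Proof:** This holds initially. Suppose that it holds just before $V(s)$ is updated, and choose $g \in G$ with $gd(s) = d(s,g)$. Since $s \neq g$ and $V \leq gd \leq d(\cdot,g)$,

$$1 + \min_{a \in A(s)} \max_{s' \in succ(s,a)} V(s') \;\leq\; 1 + \min_{a \in A(s)} \max_{s' \in succ(s,a)} d(s',g) \;=\; gd(s).$$

By the choice of the action in line 1, both candidates for the new value in line 2 are therefore at most $gd(s)$. ■

**Theorem 1** [Koenig and Simmons, 1995, Theorem 3] *For every strategy of nature and every way of breaking ties, min-max LRTA\* with an admissible heuristic function executes at most $2\sum_{s \in S} gd(s)$ actions. If there are no identity actions, it executes at most $\sum_{s \in S} gd(s)$ actions. Whenever these bounds are finite, it thus stops in a goal state within that many action executions.*

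**Proof:** Take a board with one square for each state, and put a tile on every square except that of the current state. Call the squares and the tiles **pieces**.

When a step takes the agent from $s$ to $s'$, put one mark on the top piece at $s'$. If that piece is a tile, slide it to $s$. If it is a bare square, then $s' = s$ and it is at $s$ already. In this way the current state remains the only one without a tile, and *the piece just marked is at $s'$ before the step and at $s$ after it.*

The following invariant holds:

> *No piece has more marks than the value of the state where it is located.*

It holds initially because $f \geq 0$. Consider a step from $s$ to $s'$, and let $v$ be the value of $s'$ before the step. The piece that gets marked had at most $v$ marks, so it now has at most $v+1$. It is now at $s$, whose value line 2 has made at least $v+1$. All other pieces keep their marks and their locations, and no value decreases. This proves the invariant.

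By Lemma 1, a piece at $s$ therefore never has more than $gd(s)$ marks. There is one mark per action execution and there are at most two pieces per state, which gives the first bound. Without identity actions only tiles get marked, and there is at most one tile per state, which gives the second bound. ■

### 4.2 Complexity: A Worst-Case Example

Koenig and Simmons showed that both bounds are tight. The three-state instance of their worst-case run shows how the marks accumulate.

Let 1 be the start state and 3 the goal state. Deterministic actions lead from state 1 to each of 1, 2 and 3, and from state 2 to each of 1 and 2. Then $gd(1)=1$ and $gd(2)=2$. Put tile X on square 2 and tile Y on square 3. With $f = 0$, the following run is possible. The last three columns describe the situation after each step.

| Step | Piece marked | Its location | Its marks | Value there |
|---|---|---|---|---|
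| 1 → 1 | square 1 | 1 | 1 | 1 |
| 1 → 2 | tile X | 1 | 1 | 1 |
| 2 → 2 | square 2 | 2 | 1 | 1 |
| 2 → 2 | square 2 | 2 | 2 | 2 |
| 2 → 1 | tile X | 2 | 2 | 2 |
| 1 → 3 | tile Y | 1 | 1 | 1 |

The second, fifth and sixth steps change no value, but each slides a tile to a state of higher value. In the end, both pieces at each non-goal state $s$ have exactly $gd(s)$ marks, for a total of $2(1+2) = 6$.

### 4.3 Decreasing the Complexity

**Domain Properties.** A piece moves only when it gets marked, and it then ends up at the state in which the action was executed. All marks are therefore located at states in which the agent has executed an action. Hence the sums in Theorem 1 can be restricted to the states that the agent can reach without passing through a goal state. In particular, the algorithm terminates if these states have finite goal distances, even if other states do not. This is the more precise form of the condition that Koenig and Simmons call safe explorability.

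**Properties of the Heuristic Functions.** Let $f$ be finite and admissible. Replace the marks on each piece by a real-valued counter that grows by one per mark, and start the counter of a piece at $s$ at $f(s)$ instead of zero. The invariant still holds initially, and its proof is unchanged.

Suppose that the agent is in state $s^t$ after $t$ steps, of which $\ell$ left the state unchanged. Let $S_{id}$ be the set of states that have identity actions. The tiles have received $t-\ell$ marks, and the squares of $S_{id}$ have received $\ell$ marks. Summing the invariant over each of these two groups of pieces gives

$$t - \ell + \sum_{s \neq s_{start}} f(s) \;\leq\; \sum_{s \neq s^t} V(s) \qquad \text{and} \qquad \ell + \sum_{s \in S_{id}} f(s) \;\leq\; \sum_{s \in S_{id}} V(s).$$

These are the two inequalities of Theorem 2 of [Koenig and Simmons, 1995], rearranged. For $f = gd$, for instance, they give $\ell = 0$ and $t \leq gd(s_{start})$.

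## 5 Extensions

Suppose that actions have costs $c(s,a) > 0$. The distance equation and line 1 then minimize $c(s,a)$ plus the maximum over the successor states, and line 2 uses $c(s,a)$ in place of 1. Give each mark the cost of its action as a weight. With these substitutions, the proofs in Section 4.1 yield the same two bounds for the total cost of the executed actions.

## 6 Related Work

[Korf, 1990] proved that LRTA* terminates by showing that the values along an endless run would grow without bound. [Ishida and Korf, 1991] obtained a quantitative bound for moving target search from a potential function, the total error of the values plus the value of the current configuration. [Koenig and Simmons, 1995] proved Theorem 1 by a simultaneous induction on the two inequalities of Section 4.3. They check each inequality for steps that change the state and for steps that do not, and then combine the two in a chain of estimates. [Koenig, 2001] and [Edelkamp and Schrödl, 2012], both cited here from memory, use the same kind of potential for larger lookaheads.

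The shortest form of the established argument that I know runs as follows. After Lemma 1, one computes that the sum of the values of all non-current states grows by at least one in each step that changes the state. This sum stays fixed in the other steps, so these are bounded by a second argument, namely that each of them raises the value of the current state by at least one. The two bounds are then added.

The present proof rests on the same property of line 2, and Section 4.3 shows that summing its invariant recovers the earlier inequalities. The simplification lies in what has to be checked. The invariant compares one count with one value, and a single comparison verifies it for both kinds of steps. No sum has to be tracked during the run. Nothing is subtracted, so infinite values need no special care. The two constants in the theorem are just the numbers of pieces per state that can get marked.

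Two ideas are borrowed from elsewhere. Charging work to individual objects instead of a global potential is the banker's view of amortized analysis [Tarjan, 1985]. Letting tokens trade places along edges and counting their moves is the idea of Friedgut's "pedestrian" proof of the Graham–Kleitman theorem on increasing walks, as recounted in [Lavrov and Loh, 2014]. I know of no earlier use of that idea for real-time search.

## 7 Conclusion

The worst-case bounds for min-max LRTA* follow from one observation: each action execution marks one piece, and a piece at state $s$ cannot carry more than $gd(s)$ marks. Counting the tiles gives the bound without identity actions, and counting the squares as well gives the general bound. The argument holds for every admissible heuristic function, every tie-breaking rule and every strategy of nature, and it includes the original LRTA* algorithm as a special case.
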